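# Unbiased and Optimal For-Each Sparsification of Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many hyperedges must be kept so that any one cut, unknown to the sampler, can be estimated with relative error $\varepsilon$. For weighted hypergraphs with $n$ vertices and constant rank $r$, we prove three results: 1) For cuts, the answer is $\Theta(n\varepsilon^{-2+1/\lfloor r/2\rfloor})$, with no logarithmic factors. 2) For hypergraph energies and for parity constraints, it is $\Theta(n\varepsilon^{-2+2/r})$. 3) The same expressions are lower bounds on the number of bits in any data structure. The sampler solves an optimization problem with one variance constraint per query, following an idea from agnostic active learning. We bound the value of this problem by an entropy argument applied to its dual.

## 1 Introduction

How much of a hypergraph must be kept to answer one cut query?

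If a single sample must preserve *all* cuts at once, the answer is about $n/\varepsilon^2$ hyperedges (Kogan and Krauthgamer, 2015; Chen et al., 2020). Up to logarithms, the same bound holds for hypergraph energies (Kapralov et al., 2021; Jambulapati et al., 2023; Lee, 2023; Liu and Zhang, 2026) and for linear codes (Khanna et al., 2024; Basu et al., 2026). Brakensiek and Guruswami (2025) extend this theory to arbitrary constraints. The factor $\varepsilon^{-2}$ is necessary already for graphs (Andoni et al., 2016).

Often it suffices that *each* query be answered correctly with good probability. Repetition then handles any polynomial number of queries. Andoni et al. (2016) discovered that for graph cuts this weaker guarantee costs only $\tilde\Theta(n/\varepsilon)$. The saving extends to Laplacian quadratic forms (Jambulapati and Sidford, 2018), can be achieved by a reweighted subgraph (Chu et al., 2018; Lau et al., 2025), and persists for balanced directed graphs (Cen et al., 2021; Cheng et al., 2024). It disappears for general sums of absolute values of linear forms (Li et al., 2020).

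This leaves open whether the saving survives when a term involves more than two variables. Cuts of rank three reduce to graph cuts. For cuts of rank at least four, and for energies or parities of rank at least three, the best bounds we know of leave the whole gap between $n/\varepsilon$ and $n/\varepsilon^2$. We close this gap at every constant rank.

| rank $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| cuts | $n/\varepsilon$ | $n/\varepsilon$ | $n/\varepsilon^{3/2}$ | $n/\varepsilon^{3/2}$ | $n/\varepsilon^{5/3}$ |
| energies, parities | $n/\varepsilon$ | $n/\varepsilon^{4/3}$ | $n/\varepsilon^{3/2}$ | $n/\varepsilon^{8/5}$ | $n/\varepsilon^{5/3}$ |

In Section 3, we describe the sampler. Its design comes from the Active Cover algorithm of Huang et al. (2015). In each epoch, that algorithm chooses label query probabilities by solving an optimization problem with one variance constraint per classifier. Duality reduces these constraints to a weighted mixture of classifiers. A for-each guarantee is also a list of variance constraints, so we pose the analogous problem and allow the sampling decisions to be correlated.

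In Section 4, we state the guarantees and give a hard instance that matches them. The optimal sampler is not shown to run in polynomial time. In Section 5, we give a polynomial-time sketch for cuts that loses only logarithmic factors. Section 6 contains the main argument, with supporting proofs in the appendix.

## 2 Preliminaries

An *instance* consists of weights $w\in\mathbb R_{\ge0}^m$ on $m$ terms and a set of *queries* $\mathcal Q\subseteq\mathbb R_{\ge0}^m$. The *value* of a query $f$ is $\langle w,f\rangle$. We write $w\circ f$ for the coordinatewise product.

An *$\varepsilon$-sampler of size $s$* is a random vector $\tilde w\ge0$ that always has at most $s$ nonzero entries and satisfies
$$
\mathbb E\tilde w=w,\qquad \mathbb E\langle\tilde w-w,f\rangle^2\le\varepsilon^2\langle w,f\rangle^2\quad\text{for every }f\in\mathcal Q .
$$

Our main examples come from hypergraphs of rank $r\ge2$. The terms are distinct nonempty sets $e_i\subseteq[n]$ of size at most $r$, and a query is specified by an assignment $x$ to the vertices. Each kind of query has an *order* $d$.

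- **Cuts.** Here $x\in\{0,1\}^n$, $f_i=\mathbb 1(x\text{ is not constant on }e_i)$, and $d=2\lfloor r/2\rfloor$.
- **Energies.** Here $x\in\mathbb R^n$, $f_i=\max_{u,v\in e_i}(x_u-x_v)^2$, and $d=r$.
- **Parities.** Here $x\in\{0,1\}^n$, $f_i=\sum_{u\in e_i}x_u \bmod 2$, and $d=r$.

An *$\varepsilon$-sketch* is a randomized encoding of weighted hypergraphs as bit strings. For each fixed $x$, a decoder given the string and $x$ must return the value within a factor $1\pm\varepsilon$ with probability at least $2/3$.

The three examples share one property. The sum of a few terms can be predicted from a short summary of those terms, with an error that arises only when two of them are nonzero together.

**Definition 1.** A *signature* of dimension $N$ and order $d$ assigns to each term a vector $g_i\in\mathbb Z^N$ with $\|g_i\|_1\le d$. A vector $f\in\mathbb R_{\ge0}^m$ is *$\kappa$-predictable* from $g$ if there is a function $F:\mathbb Z^N\to\mathbb R$ such that, for all $T\subseteq[m]$,
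$$
\mathbb E_\sigma\Big(F\Big(\sum_{i\in T}\sigma_ig_i\Big)-\sum_{i\in T}f_i\Big)^2\le\kappa\sum_{i,i'\in T,\ i\ne i'}f_if_{i'} . \tag{1}
$$
Here the $\sigma_i$ are independent uniform signs.

A query set has *type $(N,d,\kappa,L)$* if there are signatures $g^1,\dots,g^L$ of dimension $N$ and order $d$ with the following property. Every query can be written as $f=\sum_{\ell=1}^L\alpha_\ell f^\ell$, where $|\alpha_\ell|\le1$, $0\le f^\ell\le f$ coordinatewise, and $f^\ell$ is $\kappa$-predictable from $g^\ell$.

The type does not depend on the weights, and it is preserved when terms are deleted.

## 3 Algorithm

Algorithm 1 works in epochs. Each epoch deletes at least a quarter of the remaining terms and reweights the others. Its possible moves form the compact symmetric set
$$
Z_m=\{z\in[-1,1]^m:\ \text{at least } m/4 \text{ entries equal } 1\text{ and at least } m/4 \text{ entries equal } {-1}\}.
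$$

> **Algorithm 1**
>
> **input:** weights $w$, queries $\mathcal Q$, target size $s\ge1$.
>
> 1. Discard the terms of weight zero. Let $m$ be the number that remain.
> 2. If $m\le s$, return $w$.
> 3. Compute a solution $P$ of (OP) for the current weights.
> 4. Draw $z\sim P$, set $w_i\leftarrow w_i(1+z_i)$ for every $i$, and go to step 1.

> **Optimization Problem (OP)**
>
> Minimize $V$ over distributions $P$ on $Z_m$ that are invariant under $z\mapsto-z$, subject to
> $$\mathbb E_{z\sim P}\langle z,a_f\rangle^2\le V\qquad\text{for all } f\in\mathcal Q\text{ with }\langle w,f\rangle>0,$$
> where $a_f=(w\circ f)/\langle w,f\rangle$.

**The constraints.** Step 4 multiplies the value of $f$ by $1+\langle z,a_f\rangle$. The symmetry of $P$ makes this update unbiased, and the constraint for $f$ bounds its relative variance. A query of value zero keeps that value. If all queries have value zero, we take any finitely supported symmetric $P$ and set $V=0$.

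**The dual.** The convex hull of $\{zz^\top:z\in Z_m\}$ is compact, and replacing $z$ by $-z$ does not change $zz^\top$. Hence (OP) has a finitely supported solution. By the minimax theorem, its value is
$$
V^*=\sup_\lambda\ \min_{z\in Z_m}z^\top M_\lambda z,\qquad M_\lambda=\sum_f\lambda_f\,a_fa_f^\top, \tag{2}
$$
where $\lambda$ ranges over finitely supported distributions on queries of positive value.

**Relation to earlier methods.** With independent inclusion probabilities $p_i$, the variance constraints would read $\sum_i a_{f,i}^2(1/p_i-1)\le\varepsilon^2$. Minimizing $\sum_ip_i$ then makes $p_i$ proportional to $\sqrt{(M_\lambda)_{ii}}$, truncated at one. This is essentially the square-root rule of Huang et al. (2015). It needs $\Omega(\min\{n^2,n/\varepsilon^2\})$ edges even for the single-vertex cuts of a complete graph.

Correlated decisions can use the whole matrix $M_\lambda$, by choosing $z$ orthogonal to its leading eigenvectors. Rounding under linear constraints in this way is familiar from Beck and Fiala (1981) and from balanced survey sampling (Deville and Tillé, 2004). Sparsification by repeated partial rounding follows Reis and Rothvoss (2020). The new ingredient is a bound on the spectrum of $M_\lambda$.

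## 4 Sample Size and Lower Bounds

### 4.1 Sample size guarantees

Our first theorem applies to every predictable query set.

**Theorem 1.** *For every integer $d\ge2$ and all $\kappa,L\ge1$, there is a constant $C$ with the following property. Let $\mathcal Q$ have type $(N,d,\kappa,L)$, let $w\ge0$ be arbitrary, and let $0<\varepsilon\le1$. Then Algorithm 1 with target*
$$
s=C\,N\,\varepsilon^{-2+2/d}
$$
*returns an $\varepsilon$-sampler of size $s$.*

The proof is in Section 6. The size depends neither on the number of terms nor on the range of the weights. We specialize the theorem in two corollaries, both proved in Appendix B.

**Corollary 1 (Hypergraphs).** *Consider cuts, energies or parities of rank $r$, and let $d$ be the corresponding order. Every weighted hypergraph on $n$ vertices has an $\varepsilon$-sampler of size $O_r(n\varepsilon^{-2+2/d})$. For integer weights of total at most $U$, there is an $\varepsilon$-sketch of $O_r(n\varepsilon^{-2+2/d}\log(nU/\varepsilon))$ bits.*

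**Corollary 2 (Group equations and metrics).**

1. *Fix an abelian group $G$, a set $D$, and maps $\psi_1,\dots,\psi_r:D\to G$. Suppose that queries are assignments $x\in D^n$ and that each term has the form $\mathbb 1(\psi_1(x_{u_1})+\dots+\psi_r(x_{u_r})\ne0)$. Then every weighted instance has an $\varepsilon$-sampler of size $O_r(n\varepsilon^{-2+2/r})$.*
2. *Every weighted graph has an $\varepsilon$-sampler of size $O(n/\varepsilon)$ for the values $\sum_{uv}w_{uv}\operatorname{dist}(u,v)$, where $\operatorname{dist}$ ranges over all metrics on the vertices.*

### 4.2 A hard problem instance

The exponents in Corollary 1 cannot be improved.

**Theorem 2.** *Consider cuts, energies or parities of rank $r$ and order $d$. Let $n\ge2d$ and $n^{-d/2}\le\varepsilon\le2^{-d-2}$.*

1. *There is an unweighted hypergraph for which every $\varepsilon$-sampler has size $\Omega_r(n\varepsilon^{-2+2/d})$.*
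2. *Every $\varepsilon$-sketch for hypergraphs with integer weights at most $n^d$ uses $\Omega_r(n\varepsilon^{-2+2/d})$ bits in the worst case.*

At $\varepsilon=n^{-d/2}$ the bound reaches $n^d$, which is the order of the dimension of the span of the queries. For odd $r$, the theorem and Corollary 1 show that energies are polynomially harder to sketch than cuts. The encoding in part 2 extends the Hadamard encodings of Li et al. (2020) and Cheng et al. (2024).

*Proof.* We use hyperedges with exactly $d$ vertices. A sign $+1$ on a vertex stands for the value $0$, and a sign $-1$ for the value $1$. There is one exception: for energies, a sign $-1$ in the last position stands for $1/2$.

Let $\varphi:\{\pm1\}^d\to[0,1]$ be the resulting cost of one hyperedge, and let $\beta=\mathbb E_t[\varphi(t)\,t_1\cdots t_d]$ be its top Fourier coefficient. For cuts, $d$ is even and $\beta=-2^{1-d}$. For parities, $\beta=-1/2$. For energies, fix the last value to be $c\in[0,1]$. The signed sum over the other positions is
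$$
\Delta(c)=c^2-1+(-1)^{d-1}\big((1-c)^2-1\big).
$$
Thus $2^d\beta=\Delta(0)-\Delta(1/2)$, which is $-1$ for even $d$ and $1/2$ for odd $d$. In all cases $|\beta|\ge2^{-d-1}$.

Let $b$ be the largest power of two with $b^{d/2}\le|\beta|/(2\varepsilon)$ and $2db\le n$. The assumptions ensure that $b\ge1$ and $b=\Theta_d(\varepsilon^{-2/d})$. A *block* has $d$ groups of $b$ vertices, together with the $B=b^d$ hyperedges that take one vertex from each group. Take $2\lfloor n/(2db)\rfloor$ disjoint blocks. They contain $\Theta_d(nb^{d-1})=\Theta_d(n\varepsilon^{-2+2/d})$ hyperedges in total.

Our queries assign sign vectors $t^1,\dots,t^d\in\{\pm1\}^b$ to the groups of one block, and the value $0$ to all other vertices. If that block has weights $y$, the value of the query is
$$
Q_y(t)=\sum_{u\in[b]^d}y_u\,\varphi(t^1_{u_1},\dots,t^d_{u_d}).
$$
The degree-$d$ part of this multilinear polynomial is $\beta\langle y,t^1\otimes\dots\otimes t^d\rangle$.

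*Part 1.* Give every hyperedge weight one. Suppose that a sampler keeps at most half of them. Then some block loses at least $B/2$ hyperedges in expectation. Let $y=\tilde w-w$ on that block. For uniform $t$, Parseval's identity gives
$$
\mathbb E_{\tilde w}\mathbb E_t\,Q_y(t)^2\ge\beta^2\,\mathbb E\|y\|_2^2\ge\beta^2B/2 .
$$
Each of these queries has value at most $B$. The sampler guarantee therefore bounds the left side by $\varepsilon^2B^2\le\beta^2B/4$, a contradiction.

*Part 2.* Let $h_1,\dots,h_B$ be the $d$-fold tensor products of the rows of a $b\times b$ Hadamard matrix. To encode $\zeta\in\{\pm1\}^B$, put $y=\sum_k\zeta_kh_k$. Its entries are integers of absolute value at most $B$. By orthogonality $\|y\|_2=B$, so $\|y\|_1\le B^{3/2}$.

Use the positive and negative parts $y^+,y^-$ as the weights of two blocks. If $h_k=t^1\otimes\dots\otimes t^d$, then
$$
\mathbb E_{\tau\in\{\pm1\}^d}\big[\tau_1\cdots\tau_d\,(Q_{y^+}-Q_{y^-})(\tau_1t^1,\dots,\tau_dt^d)\big]=\beta B\zeta_k .
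$$
The left side involves $2^{d+1}$ queries. If each is answered with relative error at most $\varepsilon$, the total error is at most $\varepsilon\|y\|_1\le|\beta|B/2$, and we recover $\zeta_k$. Taking medians over $O(d)$ independent sketches makes this happen with probability at least $2/3$.

Encode independent uniform strings in all pairs of blocks. By Fano's inequality, the sketches carry $\Omega(1)$ bits of information about each encoded sign. The signs are independent, so these contributions add. ∎

## 5 Efficient Implementation

Problem (OP) has exponentially or infinitely many constraints, and we do not know how to solve it in polynomial time. For cuts, a direct construction attains the optimal exponent.

**Theorem 3.** *Fix $r$ and let $d=2\lfloor r/2\rfloor$. For hypergraphs of rank $r$ with integer weights of total at most $U$, an $\varepsilon$-sketch for cuts with $n\varepsilon^{-2+2/d}\operatorname{polylog}(nU/\varepsilon)$ bits can be built and queried in randomized polynomial time.*

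As in Andoni et al. (2016) and Jambulapati and Sidford (2018), we first partition the vertices into well-connected parts. Within each part, we expand the cut function as a polynomial and sample its monomials. The variance for a vertex set $S$ is then bounded both by the volume of $S$ and by the number of monomials inside $S$. Interpolating between these two bounds gives the exponent. The proof is in Appendix C.

## 6 Analysis of the Sampler

By (2), it suffices to find one good move against each mixture of queries. We do this by showing that most eigenvalues of $M_\lambda$ are small.

The idea is to draw a sparse random set of terms and reveal only the sum of its signatures. By predictability, this sum nearly determines the contribution of the set to every query. If $M_\lambda$ had many large eigenvalues, those contributions would reveal much about which terms were drawn. But the sum has too little entropy to reveal that much.

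### 6.1 Framework for the analysis

Fix positive weights $w\in\mathbb R^m$, a signature $g$ of dimension $N$ and order $d$, and a probability $0<p\le1/2$. Define
$$
j_i=\lfloor\log_2w_i\rfloor,\qquad J=\{j_i:i\in[m]\},\qquad I_j=\{i:j_i\ge j\}.
$$
All sums over $j$ range over $J$. Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(p)$ variables, let $T=\{i:\xi_i=1\}$, and let $\sigma$ be a vector of independent uniform signs, independent of $T$. For $j\in J$, define $v_j\in\mathbb Z^N$ and $y_j,\hat y_j\in\mathbb R^m$ by
$$
v_j=\sum_{i\in T\cap I_j}\sigma_ig_i,\qquad y_{j,i}=\frac{2^j}{w_i}\,\xi_i\,\mathbb 1(i\in I_j),\qquad \hat y_j=\mathbb E[y_j\mid\sigma,v_j].
$$
The uncertainty that remains after seeing the sums is measured by the positive semidefinite matrix
$$
K=\sum_j\mathbb E\,(y_j-\hat y_j)(y_j-\hat y_j)^\top .
$$

The following three lemmas are proved in Appendix A. The first says that $K$ is small in the direction of every query.

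**Lemma 1 (Prediction).** *If $f$ is $\kappa$-predictable from $g$, then*
$$
(w\circ f)^\top K(w\circ f)\le4\kappa p^2\langle w,f\rangle^2 .
$$

The second says that the sums reveal little about membership in $T$. Write $\pi_i=\Pr(i\in T\mid\sigma,v_{j_i})$.

**Lemma 2 (Hidden membership).** *Let $0<\theta\le1/4$ and $\gamma=(2p\,e^{1/\theta^2})^{1/d}$. If $\gamma\le1/2$ and $\gamma N\le pm$, then*
$$
\sum_i\mathbb E\pi_i^2\le3\theta pm .
$$

As a consequence, $K$ is large on every subspace of large dimension.

**Lemma 3 (Residual covariance).** *Under the conditions of Lemma 2, every orthogonal projection $\Pi$ on $\mathbb R^m$ satisfies*
$$
\operatorname{tr}(\Pi K)\ge\frac p8\operatorname{rank}\Pi-4\theta pm .
$$

Comparing Lemmas 1 and 3 gives the spectral bound.

**Proposition 1 (Spectrum of a mixture).** *For $d\ge2$ and $0<\delta<1$, there is a constant $C_0=C_0(d,\delta)$ such that the following holds whenever $m\ge C_0N$. Let*
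$$
M=\sum_f\lambda_f(w\circ f)(w\circ f)^\top
$$
*be a finite sum in which $\lambda_f\ge0$, every $f$ is $\kappa$-predictable from $g$, and $\sum_f\lambda_f\langle w,f\rangle^2\le1$. Then at most $\delta m$ eigenvalues of $M$ exceed*
$$
\frac{C_0\kappa}{m}\Big(\frac Nm\Big)^{d/(d-1)} .
$$

### 6.2 Proofs of main results

#### 6.2.1 Proof of Proposition 1

Set
$$
\theta=\frac{\delta}{64},\qquad\Gamma=2e^{1/\theta^2},\qquad p=\Gamma^{1/(d-1)}\Big(\frac Nm\Big)^{d/(d-1)} .
$$
The quantity $\gamma=(\Gamma p)^{1/d}$ in Lemma 2 then equals $(\Gamma N/m)^{1/(d-1)}$, and $\gamma N=pm$. If $m\ge2^{d-1}\Gamma N$, we also have $\gamma\le1/2$ and $p=\gamma^d/\Gamma\le1/2$. All three lemmas therefore apply.

Let $\mu$ be the $(\lfloor\delta m\rfloor+1)$-th largest eigenvalue of $M$. Let $\Pi$ project onto the span of that many leading eigenvectors, so that $M\succeq\mu\Pi$. Lemmas 3 and 1 give
$$
\mu\,\frac{\delta pm}{16}\le\mu\operatorname{tr}(\Pi K)\le\operatorname{tr}(MK)\le4\kappa p^2 .
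$$
Hence $\mu\le64\kappa p/(\delta m)$. The proposition follows with $C_0=\Gamma\max\{2^{d-1},64/\delta\}$. ∎

#### 6.2.2 Proof of Theorem 1

Let $C_0=C_0(d,1/(8L))$, which is at least $8$. We first show that, in an epoch with $m\ge C_0N$ terms, the value of (OP) satisfies
$$
V^*\le\eta(m):=L^2C_0\kappa\,(N/m)^{d/(d-1)} . \tag{3}
$$

Fix a mixture $\lambda$ as in (2). Decompose each of its queries as in Definition 1, and put
$$
M^\ell=\sum_f\frac{\lambda_f}{\langle w,f\rangle^2}\,(w\circ f^\ell)(w\circ f^\ell)^\top .
$$
The Cauchy–Schwarz inequality gives $M_\lambda\preceq L\sum_\ell M^\ell$. Since $0\le f^\ell\le f$, Proposition 1 applies to each $M^\ell$.

Let $\mathcal V$ be the subspace orthogonal to the all-ones vector and to every eigenvector of every $M^\ell$ whose eigenvalue exceeds the threshold in Proposition 1. Its codimension is at most $m/8+1\le m/4$. Choose a vertex $z$ of the polytope $\mathcal V\cap[-1,1]^m$.

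Let $m_+$ and $m_-$ count the entries of $z$ equal to $1$ and $-1$. Because $z$ is a vertex, $m_++m_-\ge\dim\mathcal V\ge3m/4$. Because its entries sum to zero, $|m_+-m_-|\le m-m_+-m_-\le m/4$. Thus $m_+,m_-\ge m/4$, and $z\in Z_m$. Moreover $\|z\|_2^2\le m$, so
$$
z^\top M_\lambda z\le L\sum_\ell z^\top M^\ell z\le\eta(m).
$$
By (2), this proves (3).

It remains to add up the epochs. Choose $C$ so large that $s\ge C_0N$ and $8\eta(s)\le\varepsilon^2$. This is possible with $C$ depending only on $d,\kappa,L$, since
$$
\eta(s)=L^2C_0\kappa\,C^{-d/(d-1)}\varepsilon^2 .
$$
Let $m_0,m_1,\dots$ be the numbers of terms in the epochs that are executed. Each exceeds $s$, and $m_{k+1}\le\frac34m_k$. The algorithm therefore halts after $O(\log m_0)$ epochs, and on every run
$$
\sum_k\eta(m_k)\le\eta(s)\sum_{k\ge0}(3/4)^k\le\varepsilon^2/2 .
$$

The weights stay nonnegative. They form a martingale by the symmetry of $P$, so the output is unbiased. Fix a query, and let $X_k$ be its value after $k$ epochs. By (3),
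$$
\mathbb E[X_{k+1}^2\mid\text{the first }k\text{ epochs}]\le(1+\eta(m_k))X_k^2 .
$$
Hence $X_k^2\exp(-\sum_{k'<k}\eta(m_{k'}))$, stopped when the algorithm halts, is a supermartingale. The final value $X$ thus satisfies $\mathbb EX^2\le e^{\varepsilon^2/2}X_0^2$. Its variance is at most $(e^{\varepsilon^2/2}-1)X_0^2\le\varepsilon^2X_0^2$. ∎

## 7 Conclusion

For-each sparsification needs polynomially fewer hyperedges in $1/\varepsilon$ than for-all sparsification at every constant rank. The optimal size is $\Theta_r(n\varepsilon^{-2+2/d})$, where $d=2\lfloor r/2\rfloor$ for cuts and $d=r$ for energies and parities.

Three questions remain. The first is whether the optimal samplers can be built in polynomial time; for energies and parities we have no efficient construction with the optimal exponent. The second is the exact number of bits, where our bounds differ by one logarithm for polynomially bounded weights. The third is the dependence on $r$, since our constants are large and we have not optimized them.

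## References

- R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.
- A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.
- A. Basu, P. K. Kothari, R. Meka, and S. Tudose. Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261, 2026.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.
- J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.
- R. Cen, Y. Cheng, D. Panigrahi, and K. Sun. Sparsification of directed graphs via cut balance. In *ICALP*, 2021.
- Y. Chen, S. Khanna, and A. Nagda. Near-linear size hypergraph cut sparsifiers. In *FOCS*, 2020.
- Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. P. Woodruff, and J. Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. In *PODS*, 2024.
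- T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *FOCS*, 2018.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- T.-K. Huang, A. Agarwal, D. J. Hsu, J. Langford, and R. E. Schapire. Efficient and parsimonious agnostic active learning. In *NIPS*, 2015.
- A. Jambulapati, Y. P. Liu, and A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. In *STOC*, 2023.
- A. Jambulapati and A. Sidford. Efficient $\tilde O(n/\varepsilon)$ spectral sketches for the Laplacian and its pseudoinverse. In *SODA*, 2018.
- M. Kapralov, R. Krauthgamer, J. Tardos, and Y. Yoshida. Spectral hypergraph sparsifiers of nearly linear size. In *FOCS*, 2021.
- S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *SODA*, 2024.
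- D. Kogan and R. Krauthgamer. Sketching cuts in graphs and hypergraphs. In *ITCS*, 2015.
- L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. In *SOSA*, 2025.
- J. R. Lee. Spectral hypergraph sparsification via chaining. In *STOC*, 2023.
- Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. In *SODA*, 2020.
- C. Liu and Y. Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.
- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.

## A Proofs Omitted from Section 6.1

**Proof of Lemma 1.** We have $\langle y_j,w\circ f\rangle=2^j\sum_{i\in T\cap I_j}f_i$. Conditional expectation minimizes mean squared error, so $\langle\hat y_j,w\circ f\rangle$ predicts this quantity at least as well as $2^jF(v_j)$ does. Applying (1) to $T\cap I_j$ and averaging over $T$ gives
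$$
\mathbb E\langle y_j-\hat y_j,w\circ f\rangle^2\le4^j\kappa\,\mathbb E\sum_{i,i'\in T\cap I_j,\ i\ne i'}f_if_{i'}\le\kappa p^2\Big(2^j\sum_{i\in I_j}f_i\Big)^2 .
$$
The numbers being squared on the right are nonnegative, and their sum over $j$ is
$$
\sum_if_i\sum_{j\le j_i}2^j\le2\langle w,f\rangle .
$$
The sum of their squares is therefore at most $4\langle w,f\rangle^2$. ∎

**Proof of Lemma 2.** We describe one part of $T$ explicitly and compress the other, in the spirit of the encoding argument of Alweiss et al. (2021). Fix $\sigma$ throughout. Let $H$ denote entropy and $h$ the binary entropy function, both in nats. Define
$$
\hat T=\{i:\pi_i>\theta\},\qquad T_0=T\setminus\hat T,\qquad u=\sum_{i\in T\cap\hat T}\sigma_ig_i,\qquad k=\mathbb E|T\cap\hat T| .
$$
We bound the three terms on the right of
$$
m\,h(p)=H(T)\le H(T_0)+H(u)+H(T\mid T_0,u). \tag{4}
$$

*The first term.* The set $T_0$ has expected size $pm-k$. Subadditivity of entropy and concavity of $h$ give
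$$
H(T_0)\le m\,h(p-k/m)\le m\,h(p)-k\,h'(p)\le m\,h(p)-k\ln\frac1{2p}.
$$

*The second term.* Compare the law of $u$ with the distribution on $\mathbb Z^N$ that gives a vector $u'$ mass $\big(\frac{1-\gamma}{1+\gamma}\big)^N\gamma^{\|u'\|_1}$. Entropy is at most cross-entropy. Since $\mathbb E\|u\|_1\le dk$ and $\gamma\le1/2$, we obtain
$$
H(u)\le dk\ln\frac1\gamma+N\ln\frac{1+\gamma}{1-\gamma}\le k\ln\frac1{2p}-\frac k{\theta^2}+4\gamma N .
$$

*The third term.* Given $T_0$ and $u$, we can recover $T$ by asking exactly $|\hat T|$ adaptive yes-or-no questions. Process the levels $j\in J$ in increasing order. At the lowest level we know $v_j=u+\sum_{i\in T_0}\sigma_ig_i$.

Once $v_j$ is known, compute $\pi_i$ for every $i$ with $j_i=j$. If $\pi_i>\theta$, ask whether $i\in T$. Otherwise, $i\in T$ exactly when $i\in T_0$. This determines the members of $T$ at level $j$. Subtracting their signed signatures from $v_j$ gives the sum for the next level.

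For fixed $(T_0,u)$, the answers form a prefix-free code for $T$. Since $\mathbb E\pi_i=p$, Markov's inequality gives
$$
H(T\mid T_0,u)\le(\ln2)\,\mathbb E|\hat T|\le pm/\theta .
$$

Substituting the three bounds into (4) yields $k/\theta^2\le4\gamma N+pm/\theta$. Hence $k\le(4\theta^2+\theta)pm\le2\theta pm$. Finally,
$$
\sum_i\mathbb E\pi_i^2=\sum_i\mathbb E[\xi_i\pi_i]\le\theta pm+k\le3\theta pm .
$$
Averaging over $\sigma$ completes the proof. ∎

**Proof of Lemma 3.** By the law of total covariance, $K=K_1-K_2$, where
$$
K_1=\sum_j\operatorname{Cov}(y_j),\qquad K_2=\sum_j\operatorname{Cov}(\hat y_j).
$$
The matrix $K_1$ is diagonal. Its $i$-th entry is at least $p(1-p)(2^{j_i}/w_i)^2\ge p/8$.

Now fix $i$ and $j\le j_i$. Given $\sigma$, the difference $v_j-v_{j_i}$ depends only on terms outside $I_{j_i}$, so it is independent of $(\xi_i,v_{j_i})$. Consequently
$$
\mathbb E[\xi_i\mid\sigma,v_j]=\mathbb E[\pi_i\mid\sigma,v_j].
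$$
By Jensen's inequality, this variable has second moment at most $\mathbb E\pi_i^2$. Lemma 2 now gives
$$
\operatorname{tr}K_2\le\sum_i\mathbb E\pi_i^2\sum_{j\le j_i}\frac{4^j}{w_i^2}\le\frac43\sum_i\mathbb E\pi_i^2\le4\theta pm .
$$
Since $K_2\succeq0$, we have $\operatorname{tr}(\Pi K)\ge\operatorname{tr}(\Pi K_1)-\operatorname{tr}K_2$, and the lemma follows. ∎

## B Proofs of the Corollaries

Call $\rho:\mathbb Z^N\to\mathbb R_{\ge0}$ a *group seminorm* if $\rho(0)=0$, $\rho(-v)=\rho(v)$ and $\rho(v+v')\le\rho(v)+\rho(v')$.

**Lemma 4.** *Let $g$ be a signature.*

1. *If $\rho$ is a group seminorm, then $f_i=\rho(g_i)$ is $4$-predictable from $g$.*
2. *If $\rho(v)=\|Av\|_\infty$ for a real matrix $A$ with $q$ rows, then $f_i=\rho(g_i)^2$ is $12q$-predictable from $g$.*

*Proof.* Take $F=\rho$ in the first case and $F=\rho^2$ in the second. Inequality (1) is immediate for empty $T$. Otherwise, let $i_0$ maximize $f_i$ over $T$, and put
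$$
S=\sum_{i\in T}f_i,\qquad R=S-f_{i_0},\qquad v=\sum_{i\in T}\sigma_ig_i .
$$
Since $\sum_{i\in T}f_i^2\le f_{i_0}S$, we have
$$
RS\le\sum_{i,i'\in T,\ i\ne i'}f_if_{i'} . \tag{5}
$$

In the first case, the triangle inequality gives $S-2R\le\rho(v)\le S$. The squared error is at most $4R^2\le4RS$, and (5) applies.

In the second case, let $Y=\rho(v-\sigma_{i_0}g_{i_0})$. Each coordinate of $A(v-\sigma_{i_0}g_{i_0})$ is a sum of independent signed numbers. It has second moment at most $R$ and fourth moment at most $3R^2$. Hence $\mathbb EY^2\le qR$ and $\mathbb EY^4\le3qR^2$. From $|\rho(v)-\sqrt{f_{i_0}}|\le Y$ we get
$$
|\rho(v)^2-S|\le2\sqrt{f_{i_0}}\,Y+Y^2+R .
$$
Therefore
$$
\mathbb E(\rho(v)^2-S)^2\le3\,(4qf_{i_0}R+3qR^2+R^2)\le12qRS,
$$
and (5) applies again. ∎

**Proof of Corollary 1.** We determine the type of each query set and apply Theorem 1.

*Parities.* Let $g_i\in\mathbb Z^n$ be the incidence vector of $e_i$, and let $\rho(v)=\langle v,x\rangle\bmod2$. Lemma 4 gives type $(n,r,4,1)$.

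*Energies.* List $e_i$ as $(u_{i1},\dots,u_{ir})$, repeating vertices if needed. Let $g_i\in\mathbb Z^{n\times r}$ have ones in the positions $(u_{ik},k)$ and zeros elsewhere. For a matrix $v$ with columns $v^1,\dots,v^r$, put
$$
\rho(v)=\max_{k,k'}|\langle v^k-v^{k'},x\rangle| .
$$
Then $f_i=\rho(g_i)^2$, and Lemma 4 gives type $(rn,r,12r^2,1)$.

*Cuts.* A cut query is an energy query with $x\in\{0,1\}^n$. This settles even $r$. For odd $r$ and nonempty $A\subseteq[r]$, let $f_i^A$ indicate that $x$ is not constant on $\{u_{ik}:k\in A\}$. We claim that
$$
f=\frac12\sum_{\emptyset\ne A\subsetneq[r]}(-1)^{|A|}f^A .
$$
Both sides vanish at $i$ if $x$ is constant on $e_i$. Otherwise, $x$ splits the $r$ positions into two nonempty classes, and $f_i^A=1$ unless $A$ lies inside one class. The sum of $(-1)^{|A|}$ over the nonempty subsets of any nonempty set is $-1$. Hence
$$
\sum_{\emptyset\ne A\subseteq[r]}(-1)^{|A|}f_i^A=-1+1+1=1 .
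$$
The set $A=[r]$ contributes $-1$, so the proper subsets contribute $2$. This proves the claim. Each $f^A$ in the claim is at most $f$ and is an energy query on at most $r-1$ positions. The cut queries therefore have type $(rn,r-1,12r^2,2^r)$.

*The sketch.* Draw an $(\varepsilon/4)$-sampler. By Chebyshev's inequality, its relative error on a fixed query is at most $\varepsilon/2$ with probability at least $3/4$. Round its weights down to multiples of $\varepsilon/2$. Every retained term had original weight at least one, so rounding changes the value by at most $\frac\varepsilon2\langle w,f\rangle$.

There are $O_r(\log n)$ epochs, and each at most doubles a weight. A hyperedge and its rounded weight thus take $O_r(\log(nU/\varepsilon))$ bits. ∎

**Proof of Corollary 2.** For part 1, use the signature in $\mathbb Z^{n\times r}$ defined above, with the group seminorm
$$
\rho(v)=\mathbb 1\Big(\sum_{u,k}v_{uk}\,\psi_k(x_u)\ne0\Big).
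$$
This gives type $(rn,r,4,1)$.

For part 2, give the edge $uu'$ the signature $\mathbf 1_u-\mathbf 1_{u'}$. Let $\rho(v)$ be the supremum of $|\langle v,\chi\rangle|$ over all $1$-Lipschitz functions $\chi$ that vanish at vertex $1$. This is a group seminorm with $\rho(\mathbf 1_u-\mathbf 1_{u'})=\operatorname{dist}(u,u')$, so the type is $(n,2,4,1)$. Theorem 1 gives both statements. ∎

## C Analysis of the Efficient Sketch

We use the standard algorithmic form of Cheeger's inequality (see Sinclair and Jerrum, 1989). Suppose we are given a weighted graph on a set $X$, positive vertex masses $\nu(u)\ge\deg(u)$, and $\phi>0$. Define the *ratio* of a nontrivial cut $(S,X\setminus S)$ as its weight divided by $\min\{\nu(S),\nu(X\setminus S)\}$. In polynomial time, one can either certify that every cut has ratio at least $\phi$, or find a cut of ratio at most $3\sqrt\phi$.

**Proof of Theorem 3.** Discard hyperedges of size one, which are never cut. The construction proceeds in rounds.

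*Partitioning.* Let $W$ be the total weight of the remaining hyperedges. Replace each by a clique whose edges have its weight, and call the resulting graph $G$. Put $\nu(u)=\deg_G(u)+W/n$, so that $\nu([n])\le r^2W$.

Take $\phi=(6r^2\log_2(r^2n))^{-2}$. Split the vertex set recursively with the procedure above, until the subgraph induced on every part is certified. Charge each split to its side of smaller mass. A vertex is on that side at most $\log_2(r^2n)$ times. The edges between parts therefore have total weight at most
$$
3\sqrt\phi\;r^2W\log_2(r^2n)=W/2 .
$$
The hyperedges that meet several parts thus have total weight at most $W/2$. Pass them to the next round. There are at most $1+\log_2U$ rounds.

*Sampling.* The cut indicator of $e$ is
$$
1-\prod_{u\in e}x_u-\prod_{u\in e}(1-x_u).
$$
This polynomial has no constant term, and its coefficients have absolute value at most $2$. Its degree is at most $d$, since the top coefficient cancels when $|e|$ is odd.

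Write the weighted cut function of the hyperedges lying inside parts as $\sum_Ac_A\prod_{u\in A}x_u$. Then
$$
\sum_A|c_A|\le2^{r+1}W,\qquad\sum_{A\subseteq S}|c_A|\le2^{r+1}\nu(S)\quad\text{for every }S\subseteq[n].
$$
Let $\tau=W/(\omega n)$, for an integer $\omega$ chosen below. Keep each monomial independently with probability $\min\{1,|c_A|/\tau\}$, and divide its coefficient by this probability. At most $2^{r+1}\omega n$ monomials are kept in expectation. Store them together with the partition and the masses.

*Answering a query.* The query divides each part $X$ into two sides. Let $S_X$ be the side of smaller mass. Cut functions are invariant under complementation, so evaluating the stored monomials of $X$ at the indicator of $S_X$ gives an unbiased estimate for that part. Add these estimates over all parts and rounds.

Each monomial inside $S_X$ contributes variance at most $\min\{\tau|c_A|,\tau^2\}$, and there are at most $|S_X|^d$ such monomials. Put $y=\nu(S_X)/\tau$, so that $y\ge\omega|S_X|$. The variance for $X$ is at most
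$$
2^{r+1}\tau^2\min\{y,(y/\omega)^d\}\le2^{r+1}\tau^2\,y^{\frac{d-2}{d-1}}(y/\omega)^{\frac d{d-1}}=2^{r+1}\nu(S_X)^2\,\omega^{-\frac d{d-1}} .
$$

Let $Q$ be the true value of the query. The certificates give $\phi\sum_X\nu(S_X)\le r^2Q$ in each round. The total variance is therefore at most
$$
2^{r+1}r^4\phi^{-2}(1+\log_2U)\,\omega^{-d/(d-1)}\,Q^2 .
$$
A choice of $\omega=\varepsilon^{-2+2/d}\operatorname{polylog}(nU)$ makes this at most $\varepsilon^2Q^2/6$.

Abort if the number of stored monomials exceeds six times the bound on its expectation. By the inequalities of Markov and Chebyshev, the query is answered correctly with probability at least $2/3$. Each stored coefficient is either an integer $c_A$ or $\pm\tau$, so the sketch has the stated number of bits. ∎
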